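# The Asymptotic Power Deficiency of the Single Joinpoint Changepoint Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single joinpoint test rejects a linear trend when the largest standardized slope change exceeds a critical value $x$. This paper determines how much power any other test of the same size can add. Errors are independent and Gaussian with known variance, and $x\to\infty$ slowly relative to the sample size $n$. When power is averaged over changepoint times uniformly on the logit scale, the largest possible gain is found with exact constants. It has order $x^{-2}$ under fixed trimming and small levels, and order $(\log\log n)^{-1/2}$ for the untrimmed test at a fixed level. Two further results concern fixed trimming and standardized signals within a bounded distance of $x$. An explicit test gains order $x^{-2}$ at every changepoint time simultaneously, which is the best possible order. The largest gain in worst-case power has order $x^{-1}$, and its constant is identified.

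**Keywords:** Gaussian Process, Joinpoint Model, Neyman–Pearson Lemma, Power Envelope.

## 1 Introduction

A changepoint test that finds nothing is often reported as a scientific finding. A prominent example is the absence of a detectable recent surge in global warming (Beaulieu et al., 2024). Such a finding invites the question of whether a better test would have succeeded. Answering it requires a bound on the power of all tests.

For continuous trends, Shi and Lund (2025) study the maximum standardized slope change. They compute the covariance of its Gaussian limit and tabulate critical values. Related null approximations appear in Davies (1987), Knowles and Siegmund (1989), Jarušková (1998), and Fang and Siegmund (2020).

Less is known about power. Maximum-type tests have first-order optimality properties at small levels (Davies, 1977) and are admissible (Andrews and Ploberger, 1995). Weighted average power, however, is maximized by exponential averages (Andrews and Ploberger, 1994). Chan and Walther (2013) compare the detection thresholds of maxima and averages, and Elliott et al. (2015) compute power bounds numerically. To our knowledge, the power lost by the joinpoint test has not been quantified analytically, even in order of magnitude. This paper finds the loss with exact constants and constructs tests that recover it.

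Three ideas are borrowed. The loss is expressed through the event on which two tests disagree, as in Bickel et al. (1981). Rare events are handled by the change of measure of Siegmund and Yakir (2000). Stable limits for averaged likelihood ratios go back to Burnashev and Begmatov (1990).

## 2 Model and Power of the Changepoint Test

The joinpoint model is
$$X_t=\mu_0+\mu_1t+\beta(t-k)_++\epsilon_t,\qquad 1\le t\le n.$$
Throughout, the $\epsilon_t$ are independent $N(0,1)$. Let $g_k$ be the residual of $((t-k)_+)_{t\le n}$ after regression on a line, scaled to unit length. The standardized estimator of $\beta$ is $J_k=\langle g_k,X\rangle$. For $0\le\delta<1/2$, put
$$\mathcal K_\delta=\{k:2\le k\le n-2,\ \delta<k/n<1-\delta\},\qquad J_{\max,\delta}=\max_{k\in\mathcal K_\delta}|J_k|.$$
The joinpoint test is $\psi_J=1\{J_{\max,\delta}>x\}$, and $\alpha$ denotes its exact size.

In the logit time $u=\log\{t/(1-t)\}$, the limit process $G(t)$ of Shi and Lund (2025) becomes a stationary process $Z(u)$. Their covariance formula then reads
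$$\rho(u)=\tfrac32e^{-|u|/2}-\tfrac12e^{-3|u|/2}=1-\tfrac38u^2+\tfrac14|u|^3+O(u^4).\tag{1}$$
Accordingly, let $I_k$ be the logit image of $[(k-\frac12)/n,(k+\frac12)/n)$, let $w_k$ be its length, and put $T=\sum_{k\in\mathcal K_\delta}w_k$. Then $T\to2\log\{(1-\delta)/\delta\}$ for fixed $\delta>0$, and $T\sim2\log n$ for $\delta=0$.

Write $E_{k,\theta}$ for expectation when $X$ has mean $\theta g_k$, and $E_0$ when it has mean zero. Thus $\theta$ is the slope change in units of its standard error. Adding a fixed line to all these means changes none of the results. For $\theta>0$, the average power of a test $\psi$ and its envelope are
$$\Pi_\theta(\psi)=\sum_{k\in\mathcal K_\delta}\frac{w_k}{2T}\big(E_{k,\theta}\psi+E_{k,-\theta}\psi\big),\qquad \Pi^*_\theta=\sup_{E_0\psi\le\alpha}\Pi_\theta(\psi).$$
The supremum is attained by the test that rejects for large values of
$$\mathcal L=\frac{e^{-\theta^2/2}}T\sum_{k\in\mathcal K_\delta}w_k\cosh(\theta J_k).$$

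Both $x$ and $\delta$ may depend on $n\to\infty$, subject to the following condition.

**(A)** The trimming $\delta$ is bounded away from $1/2$, $x\to\infty$, the number $a=\frac{\sqrt3}{2\pi}Te^{-x^2/2}$ is bounded, and $n\delta+\log n$ eventually exceeds every power of $x$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define
$$c_0=\frac{4(2-\sqrt2)}{3\sqrt{3\pi}}\approx0.254,\qquad c_1=\frac4{\sqrt3}\left(\sqrt{\frac\pi2}+\frac1{3\sqrt{2\pi}}+\int_{\mathbb R}\Phi(v)\log\Phi(v)\,dv\right)\approx1.116.$$
Next, let $y_1>y_2>\cdots$ be the points of a Poisson process on $(0,\infty)$ with intensity $ay^{-2}dy$. Put $U_a=\lim_{\varepsilon\downarrow0}\{\sum_{y_i>\varepsilon}y_i-a\log(1/\varepsilon)\}$ and
$$\kappa(a)=\frac1a\min_{c\in\mathbb R}\Big\{E[(U_a-c)_+;\,y_1\le1]+E[(c-U_a)_+;\,y_1>1]\Big\}.\tag{2}$$
The Appendix shows that $\kappa$ is positive and continuous, with $\kappa(a)\sim a/2$ as $a\to0$.

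**Theorem 1.** *Under (A), $\alpha\sim1-e^{-a}$ and*
$$\sup_{\theta>0}\big|\Pi^*_\theta-\Pi_\theta(\psi_J)-\varphi(\theta-x)\Delta\big|=o(\Delta),\qquad\text{where}\quad \Delta=\frac{\kappa(a)}x+\frac{c_0+c_1/T}{x^2}.$$

The size approximation is of classical type; the power formula is the new part. The term $\kappa(a)$ arises because the maximum ignores evidence from several moderately high peaks. The term $c_0$ arises because it ignores the shape of the highest peak, whose randomness comes from the $|u|^3$ term in (1). The term $c_1/T$ comes from the two ends of the search interval.

Two special cases follow. For fixed $\delta>0$ and $\alpha\to0$ with $\log(1/\alpha)=n^{o(1)}$,
$$\sup_\theta\{\Pi^*_\theta-\Pi_\theta(\psi_J)\}\sim\frac{c_0+c_1/T}{2\sqrt{2\pi}\,\log(1/\alpha)}.$$
For $\delta=0$ and fixed $\alpha\in(0,1)$,
$$\sup_\theta\{\Pi^*_\theta-\Pi_\theta(\psi_J)\}\sim\frac{\kappa(-\log(1-\alpha))}{\sqrt{4\pi\log\log n}}.$$

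The remaining results do not average over changepoint times. They need a stronger condition, which covers the first special case and also allows $\delta\to0$ slowly.

**(B)** Condition (A) holds, $T=O(x)$, and $n\delta$ eventually exceeds every power of $x$.

Let $\tilde\psi$ be the test of exact size $\alpha$ that rejects for large values of
$$\tilde J=J_{\max,\delta}-J_{\max,\delta/2}+\frac1x\log\sum_{k\in\mathcal K_{\delta/2}}w_k\cosh(xJ_k).$$
This test does not depend on $\theta$. Below, $\min_{k,\pm}$ runs over $k\in\mathcal K_\delta$ and both signs.

**Theorem 2.** *Assume (B), and let $z=\theta-x$ be bounded. Uniformly in $k\in\mathcal K_\delta$,*
$$E_{k,\pm\theta}(\tilde\psi-\psi_J)=\{c_0+o(1)\}\frac{\varphi(z)}{x^2}.$$
*Conversely,*
$$\sup_{E_0\psi\le\alpha}\ \min_{k,\pm}E_{k,\pm\theta}(\psi-\psi_J)\le\Big\{c_0+\frac{c_1}T+o(1)\Big\}\frac{\varphi(z)}{x^2}.$$

The best simultaneous gain therefore has order exactly $x^{-2}$, and $\tilde\psi$ attains the best constant when $\delta\to0$. This does not contradict admissibility, since $z$ is kept bounded.

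**Theorem 3.** *Assume (B), and let $z=\theta-x$ be bounded. Then*
$$\min_{k,\pm}E_{k,\pm\theta}\psi_J=\Phi(z)+\frac{\varphi(z)}{4x}+o(x^{-1}),$$
$$\sup_{E_0\psi\le\alpha}\ \min_{k,\pm}E_{k,\pm\theta}\psi=\Phi(z)+\frac{\varphi(z)}{2x}+o(x^{-1}).$$

## 3 Application

Table 1 evaluates the leading terms at the 99% quantiles of Shi and Lund (2025). It takes $\theta=x$, where these terms are largest, and replaces $\kappa(a)$ by $\alpha/2$. The entries indicate scale only; they are not proved finite-sample bounds.

**Table 1.** Leading terms of the power gains, in percentage points, at $\alpha=0.01$.

| $\delta$ | $x$ | Best average gain | Gain of $\tilde\psi$ at each $k$ | Best gain in worst-case power |
|---|---|---|---|---|
| 0.01 | 3.327 | 1.4 | 0.9 | 3.0 |
| 0.05 | 3.207 | 1.8 | 1.0 | 3.1 |
| 0.10 | 3.132 | 2.1 | 1.0 | 3.2 |

## 4 Conclusion

With Gaussian errors and small levels, the trimmed joinpoint test can be improved at all changepoint times at once, but only by order $x^{-2}$. Its larger weakness, of order $x^{-1}$, lies at the trimming boundaries. Without trimming and at a fixed level, the shortfall in average power has order $(\log\log n)^{-1/2}$.

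For fixed $\delta$, the constant in the best simultaneous gain is only bracketed here, between $c_0$ and $c_0+c_1/T$. Estimated variances and dependent errors are not treated.

## 5 Appendix: Derivation of the Power Formulas

Write $z=\theta-x$ and $L=\log x$. The letters $C$ and $b$ denote positive constants that may change between lines, and $O^*(r)$ means $O(L^Cr)$. Limits are taken along arbitrary admissible sequences, which gives the stated uniformity.

Define $\Lambda(s,\psi)=s_+(1-\psi)+s_-\psi$. If $\psi$ has exact size $\alpha$, then
$$E_0\Lambda(\mathcal L-c,\psi)=E_0(\mathcal L-c)_++c\alpha-E_0\mathcal L\psi.$$
The Neyman–Pearson lemma therefore gives
$$\Pi^*_\theta-\Pi_\theta(\psi)=\min_{c\in\mathbb R}E_0\Lambda(\mathcal L-c,\psi).\tag{3}$$
The minimum is attained at the Neyman–Pearson critical value, which lies in $[0,1/\alpha]$ by Markov's inequality. The identity holds for any likelihood ratio.

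By (1), $Z$ has the law of $\sqrt3e^{-3u/2}\int_0^{e^u}\mathbb B(s)\,ds$, where $\mathbb B$ is Brownian motion. Hence $Z$ is continuously differentiable, $\operatorname{Var}Z'=\lambda:=3/4$, and $(Z,Z')$ is Markov. Rice's formula gives
$$P\Big(\max_{[0,\ell]}|Z|>y\Big)\le2\Phi(-y)+\frac{\sqrt\lambda}\pi\ell e^{-y^2/2}.\tag{4}$$
We also use the Borell–TIS and Sudakov–Fernique inequalities (Adler and Taylor, 2007, Chapter 2).

### 5.1 One interval

Let $\ell\le2x^{20}$ be bounded away from zero, and let $|z|\le4\sqrt L$. Put
$$\omega=x\sqrt\lambda,\qquad p=\frac{\sqrt\lambda}\pi\ell e^{-x^2/2},\qquad \Gamma_\ell=c_0+c_1/\ell,$$
$$Y=\exp\Big\{\theta\Big(\max_{[0,\ell]}|Z|-x\Big)\Big\},\qquad S=\frac{\omega e^{-\theta x}}{\sqrt{2\pi}}\int_0^\ell2\cosh(\theta Z(u))\,du.$$
Then $E_0S=px/\varphi(z)$ and $S\le Cx\ell Y$. Write $F_c=\Lambda(S-c,1\{Y>1\})$.

**Lemma 1.** *Fix $y,\eta>0$. As $x\to\infty$:*

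*(a) $P_0(Y>y)\sim p/y$, and $P_0(S\vee Y>y,\ |\log(S/Y)|>\eta)=o(p)$.*

*(b) $E_0[S^2;\,S\wedge Y\le y]\le2py$ eventually.*

*(c) Uniformly in $c\in[1/2,2]$, $\ E_0F_c\sim p\,(c-1-\log c+\Gamma_\ell/x)$.*

**Proof.** *Step 1: change of measure.* Tilting the null law by $S/E_0S$ adds the mean $\pm\theta\rho(\cdot-\tau)$, where $\tau$ is uniform on $[0,\ell]$. For a functional $F$ that is even in $Z$, we may take the plus sign.

Put $H=Z(\tau)$, $h=\theta(H-x)$ and $R(s)=Z(\tau+s)-H\rho(s)$. Under the tilted law, $\tau$, $R$ and $H\sim N(\theta,1)$ are independent, and the law of $R$ does not involve $\theta$. Thus
$$\frac{E_0F}p=\frac x\theta\,E\int\frac FS\exp\Big(\frac{zh}\theta-\frac{h^2}{2\theta^2}\Big)\,dh,\tag{5}$$
where $E$ averages over $\tau$ and $R$. The exponential weight is at most $e^{|h|/2}$, and it equals $1+O^*(1/x)$ for $|h|\le L^3$.

*Step 2: localization.* Let $\zeta=R'(0)/\sqrt\lambda\sim N(0,1)$. With $s=v/\omega$, define
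$$W(v)=\theta\{R(s)+\zeta\rho'(s)/\sqrt\lambda\},\qquad f(v)=\theta\{R(s)-x(1-\rho(s))\}.$$
The process $W/\theta$ is the residual of $Z$ given $Z(\tau)$ and $Z'(\tau)$. It is centered and independent of $\zeta$, with $W(0)=W'(0)=0$ and $\operatorname{Var}\{W'(v)-W'(v')\}\le C|v-v'|/x$. Since $-\rho''(s)=\lambda-\frac32|s|+O(s^2)$, we have, for $|v|,|v'|\le L^2$,
$$\begin{aligned}\operatorname{Cov}\{W'(v),W'(v')\}&=\frac{\theta^2}{\omega^2}\Big\{-\rho''(s-s')-\rho'(s)\rho'(s')-\frac{\rho''(s)\rho''(s')}\lambda\Big\}\\&=\frac4{\sqrt3\,x}\big(|v|+|v'|-|v-v'|\big)+O^*(x^{-2}).\end{aligned}\tag{6}$$

Let $\mathcal G$ be the event that
$$|R(s)|+|R'(s)|\le L\ \text{ for }|s|\le x^{21},\qquad |W'(v)|\le L^2/\sqrt x\ \text{ for }|v|\le L^2.$$
By the two Gaussian inequalities, $\mathcal G\cap\{|H-x|\le L\}$ fails with probability $O(e^{-bL^2})$. We work on this event. There $|\zeta|\le2L$, and (1) gives
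$$f(v)=\zeta v-v^2/2+W(v)+O^*(1/x),\qquad |v|\le L^2.\tag{7}$$

For $|v|\le L^2$, the value $Z(\tau+s)$ is positive and $\theta\{Z(\tau+s)-x\}=h\rho(s)+f(v)$. For $|v|>L^2$ and $|s|\le x^{21}$,
$$|Z(\tau+s)|-H\le-bx\min(1,s^2)+L\min(1,|s|)\le-bL^4/x.$$
Let $\mathcal V=\{v:|v|\le L^2,\ \tau+v/\omega\in[0,\ell]\}$, and put
$$A=\log\int_{\mathcal V}\frac{e^{f(v)}}{\sqrt{2\pi}}\,dv,\qquad B=\max_{\mathcal V}f,\qquad D=A-B.$$
These quantities do not depend on $h$, and $|A|+|B|\le CL^2$. The preceding estimates give
$$\log S=h+A+O^*\Big(\frac{1+|h|}{x^2}\Big),\qquad \log Y=h+B+O^*\Big(\frac{1+|h|}{x^2}\Big).\tag{8}$$

*Step 3: moments of $D$.* Call $\tau$ interior if $\mathcal V=[-L^2,L^2]$. For such $\tau$, (7) and the bound on $W'$ give $B=\zeta^2/2+W(\zeta)+O^*(1/x)$. Expanding $e^W$ in the definition of $A$ then gives
$$D=\xi+O^*(1/x),\qquad \xi=\int_{-L}^L\varphi(t)\{W(\zeta+t)-W(\zeta)\}\,dt=O^*(x^{-1/2}).$$
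Before restriction to $\mathcal G$, the variable $\xi$ is centered Gaussian given $\zeta$. The leading term of (6) is the covariance of two-sided Brownian motion with variance $8/(\sqrt3x)$ per unit time. Integrating by parts twice therefore gives, uniformly for $|\zeta|\le2L$,
$$\operatorname{Var}(\xi\mid\zeta)\sim\frac8{\sqrt3\,x}\int_{\mathbb R}\{\varphi(t)-|t|\Phi(-|t|)\}^2dt=\frac8{\sqrt3\,x}\cdot\frac{2-\sqrt2}{3\sqrt\pi}=\frac{2c_0}x.\tag{9}$$

The other values of $\tau$ have total probability $O^*(1/x)$. If $d=\omega\tau<L^2$, then (7) gives
$$B=\tfrac12\zeta^2-\tfrac12(d+\zeta)_-^2+O^*(x^{-1/2}),\qquad D=D_0(d+\zeta)+O^*(x^{-1/2}),\tag{10}$$
where $D_0(v)=\log\Phi(v)+v_-^2/2$. The right end is symmetric. Since $1\le e^{-D_0(v)}\le C(1+v_-)$, every $\tau$ satisfies
$$b/L\le e^D\le1+o(1).\tag{11}$$

By (9), interior $\tau$ contribute $\{c_0+o(1)\}/x$ to $E[e^{-D}-1+D;\mathcal G]$. The variable $d$ has density $1/(\omega\ell)$, and $\int_0^\infty\varphi(v-t)\,dt=\Phi(v)$. Hence the two ends contribute
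$$\frac2{\omega\ell}\int_{\mathbb R}\Phi(v)\{e^{-D_0(v)}-1+D_0(v)\}\,dv+o(1/x)=\frac{c_1}{\ell x}+o(1/x).$$
Altogether,
$$E[e^{-D};\mathcal G]=1+O^*(1/x),\qquad E[e^{-D}-1+D;\mathcal G]=\frac{\Gamma_\ell+o(1)}x.\tag{12}$$

*Step 4: integration over $h$.* If $\max_{[0,\ell]}|Z'|\le x^2$, then $S\ge x^{-3}Y$. The latter inequality thus fails with null probability $O(e^{-bx^4})$. By (8) and (11), it holds on the event of Step 2. Each $F$ needed for (a)–(c) is bounded by a power of $x$, and so is $F/S$ when $S\ge x^{-3}Y$. Also $1/\varphi(z)\le Cx^8$. Restricting (5) to the event of Step 2 therefore causes an error smaller than every power of $1/x$.

For $F=1\{Y>y\}$, (8) shows that the integral in (5) is $\{1+o(1)\}e^{-D}/y$. With (12), this proves the first claim of (a). Only noninterior $\tau$ contribute to the second claim, and their integrals are $O^*(1)$. This proves the second claim.

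For (b), the bound (11) shows that $S\wedge Y\le y$ implies $S\le\{1+o(1)\}y$. The integral in (5) is then at most $\{1+o(1)\}y$.

For (c), $F_c$ vanishes unless $|h|\le CL^2$. Substituting $t=h+A$ gives
$$\int\frac{F_c}S\,dh=\int_{\log c}^D(1-ce^{-t})\,dt+O^*(x^{-2}).$$
The last integral equals
$$(c-1-\log c)+(c-1)(e^{-D}-1)+(e^{-D}-1+D).$$
By (12), the middle term has expectation $O^*(|c-1|/x)$, which is $o\{(c-1)^2+1/x\}$. The other two terms give (c). ∎

### 5.2 Independent intervals

Let $(S_i,Y_i)$, $1\le i\le N$, be independent null copies of $(S,Y)$. In this subsection write $a=Np$, and assume that it is bounded. Put
$$m=E_0[S;\,S\wedge Y\le1],\qquad U=\sum_{i=1}^N(S_i-m),\qquad \mathcal R(c)=E\,\Lambda\big(U-c,\,1\{\max_iY_i>1\}\big).$$

**Lemma 2.** *The function $\kappa$ is positive and continuous, and $\kappa(a)\sim a/2$ as $a\to0$. Moreover,*
$$\min_c\mathcal R(c)\sim a\{\kappa(a)+\Gamma_\ell/x\}.$$

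**Proof.** Fix a small $\varepsilon>0$. Call $i$ large if $S_i\vee Y_i>\varepsilon$, and small otherwise. Lemma 1(a),(b) and the Cauchy–Schwarz inequality give
$$m-E_0[S;\,S\vee Y\le\varepsilon]=p\{\log(1/\varepsilon)+o(1)\}.\tag{13}$$
By passing to subsequences, it suffices to treat two cases.

*Case 1: $a\to a_0>0$.* By Lemma 1(a), the large pairs converge to the points $(y_i,y_i)$, $y_i>\varepsilon$, of the Poisson process with parameter $a_0$. By Lemma 1(b), the sum of the small $S_i$ has variance at most $2a\varepsilon$. Using (13) and letting $\varepsilon\downarrow0$ shows that $(U,\max_iY_i)$ converges in law to $(U_{a_0},y_1)$.

Let $U'=\sum_i(S_i1\{S_i\wedge Y_i\le1\}-m)$. Then $EU'^2\le2a$ and $U\ge U'$, with equality when $\max_iY_i\le1$. The variable averaged in $\mathcal R(c)$ is therefore at most $|U'|+|c|$, and so it is uniformly integrable.

Hence $\mathcal R$ converges pointwise to the function minimized in (2). All these functions are convex, and the limit tends to infinity as $|c|\to\infty$. It follows that $\min\mathcal R\to a_0\kappa(a_0)$. This limit is positive because $U_{a_0}$ is unbounded above on $\{y_1\le1\}$.

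*Case 2: $a\to0$.* Put $\nu=a+1/x$, and let $c=1+\gamma$ with $\gamma^2\le\nu$. Conditionally on a given set of $j$ large indices, let $V_j$ be the sum of the small $S_i$ minus $Nm$.

We have $m\le Cpx^9=o(\sqrt a)$, and (13) gives $EV_j=O(a+jm)$. Also $\operatorname{Var}V_j\le3a\varepsilon$. Bennett's inequality yields
$$P(|V_j-EV_j|>t)\le2(3ea/t)^{t/\varepsilon}.$$
Thus, for fixed $\varepsilon$ and $j\le2$, eventually
$$EV_j^2\le4a\varepsilon,\qquad E[1+|V_j|;\,|V_j|>4\varepsilon]=O(a^3).\tag{14}$$
We split $\mathcal R(c)$ according to the number $j$ of large indices.

The term $j=0$ is $O(a^3)$ by (14).

For $j=1$ and $|V_1|\le4\varepsilon$, the function $F_{c-V_1}$ vanishes on small pairs, so the restriction that the remaining pair be large can be dropped. By Lemma 1(c) and (14), this term is
$$a\{\gamma^2/2+\Gamma_\ell/x+O(\sqrt\varepsilon\,\nu)+o(\nu)\},$$
where the constant in $O(\sqrt\varepsilon\,\nu)$ does not depend on $\varepsilon$.

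For $j\ge2$, the loss $\Lambda$ is at most $c+|V_j|+\sum_{i\text{ large}}S_i1\{Y_i\le1\}$. By Lemma 1(b), its conditional second moment is $O(j^2)$. The terms $j\ge3$ therefore total $O(a^3)$.

For $j=2$, the same bound gives uniform integrability. By Lemma 1(a), this term is $\binom N2p^2\{K_\varepsilon+o(1)\}$, where
$$K_\varepsilon=\int_\varepsilon^1\!\!\int_\varepsilon^1\frac{(y+y'-1)_+}{(yy')^2}\,dy\,dy'\ \longrightarrow\ \int_0^1\frac{-\log(1-y)-y}{y^2}\,dy=1\qquad(\varepsilon\downarrow0).$$

Since $\binom N2p^2=a(a-p)/2$ and $p=o(1/x)$, letting $\varepsilon\downarrow0$ gives
$$\mathcal R(1+\gamma)/a=\gamma^2/2+a/2+\Gamma_\ell/x+o(\nu),\qquad\text{uniformly for }\gamma^2\le\nu.$$
In particular, $\mathcal R(1\pm\sqrt\nu)>\mathcal R(1)$ eventually. By convexity the minimizer lies between these two points, and $\min\mathcal R\sim a(a/2+\Gamma_\ell/x)$.

Finally, take any positive sequence $a_i\to a_0\ge0$. By Case 1, we can choose systems with $x_i$ so large that $Np\sim a_i$, $\min\mathcal R\sim a_i\kappa(a_i)$ and $1/x_i=o(a_i)$. Applying the appropriate case to this sequence gives $\kappa(a_i)\to\kappa(a_0)$ if $a_0>0$, and $\kappa(a_i)\sim a_i/2$ if $a_0=0$. This proves the claims about $\kappa$, and with them the lemma. ∎

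### 5.3 Proof of Theorem 1

If $z>4\sqrt L$, then $\Pi_\theta(\psi_J)\ge\Phi(z)\ge1-x^{-8}$, and the power formula is immediate. Assume from now on that $z\le4\sqrt L$, so that $\theta\le2x$.

*Coupling.* Take $\epsilon_t=\sqrt n\{\mathbb B(t/n)-\mathbb B((t-1)/n)\}$, and identify vectors isometrically with step functions in $L^2[0,1]$. Let $\bar g_t$ be the normalized residual of $s\mapsto(s-t)_+$ after projection on lines. With $k^*=\min(k,n-k)$,
$$\|g_k-\bar g_t\|\le C/k^*\qquad\text{when }|t-k/n|\le1/(2n).\tag{15}$$
To check this for $k\le n/2$, use the hinge $(t-s)_+$, which has the same residual. It has norm $t^{3/2}/\sqrt3$, its residual has norm $\{t(1-t)\}^{3/2}/\sqrt3$, and discretization changes it by $O(\sqrt t/n)$. The discrete and continuous projections on lines differ by $O(1/n)$ in operator norm. This gives (15), and the case $k>n/2$ is symmetric.

We may therefore take $G(t)=\int\bar g_t\,d\mathbb B$. By (15), the bound $w_k\le C/k^*$, and the Gaussian tail of $\max_{I_k}|Z'|$,
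$$P\Big(\sup_{u\in I_k}|J_k-Z(u)|>(k^*)^{-1/2}\Big)\le Ce^{-bk^*}.$$
Thus, outside an event of probability $O(e^{-bx^{40}})$,
$$|J_k-Z(u)|\le x^{-20}\qquad\text{whenever }u\in I_k\text{ and }k^*\ge x^{40}.\tag{16}$$

*Blocks.* Delete the cells $I_k$ with $k^*<x^{40}$. If $\mathcal K_\delta$ contains any such $k$, then (A) forces $T$ to exceed every power of $x$. The deleted cells have total length $O(L)$, and their null probability of an exceedance is at most $4x^{40}\Phi(-x)=O(ax^{-17})$.

Let $T'$ be the length of the remaining interval. If $T'<2x^{20}$, regard it as one block. Otherwise, cut it into $N=\lfloor T'/x^{20}\rfloor$ equal pieces, and delete a final segment of length $x^3$ from each. In either case there are $N$ blocks of a common length $\ell\le2x^{20}$, with
$$N\ell=T\{1+O(x^{-17})\},\qquad Np\sim a,\qquad \Gamma_\ell\sim c_0+c_1/T.$$

Let $M^\circ$ be the maximum of $|Z|$ over the blocks, and let $\mathcal L^\circ$ be the average of $e^{-\theta^2/2}\cosh(\theta Z)$ over them. Two Gaussian shift likelihood ratios differ in $L^1$ by at most the distance between the shifts. Hence (15) gives
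$$E_0|\mathcal L-\mathcal L^\circ|=O(x^{-17}).\tag{17}$$

*Comparison of rejection events.* On an interval of length at most one starting at $u$, condition on $Z-Z(u)\rho(\cdot-u)$. Since $\rho\ge1/2$ on $[0,1]$, the event $\{\max Z>y\}$ becomes $\{Z(u)>q(y)\}$, where $q$ is increasing, 2-Lipschitz, and at most $y$. The normal hazard rate is $O(x)$ on $(-\infty,2x]$. Using (4), and summing over $O(T)$ such intervals and both signs, we get
$$P_0(|M^\circ-x|\le x^{-20})=O(ax^{-19}).$$
By (4) again, $|Z|$ exceeds $x-x^{-20}$ on the deleted segments with probability $O(ax^{-17})$. Let $\mathcal E$ be the symmetric difference of $\{J_{\max,\delta}>x\}$ and $\{M^\circ>x\}$. Since $a\ge be^{-x^2/2}$, these bounds and (16) give
$$P_0(\mathcal E)=O(ax^{-17}).\tag{18}$$

The Gaussian Markov process $(Z,Z')$ has cross-covariances $O(e^{-u/2})$ at lag $u$. The joint law of the blocks is therefore within $CNe^{-x^3/2}=O(e^{-bx^3})$ of the product law in total variation. Lemma 1(a), used with $\theta=x$, now shows that $\alpha^\circ:=P_0(M^\circ>x)\sim1-e^{-a}$. By (18), $\alpha=\alpha^\circ\{1+O(x^{-17})\}$. This proves the size formula.

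*A second moment.* Write $\mathcal L^\circ$ as an average of the terms $e^{\pm\theta Z(u)-\theta^2/2}$. Form $\bar{\mathcal L}$ by replacing such a term with zero whenever $\pm Z(u)>x+1/x$.

Each retained term has mean at most one and is bounded by $Ce^{(x^2-z^2)/2}$. The product of the terms at $u$ and $u'$ also has mean at most $e^{\theta^2\rho(u-u')}$. Using the first bound for $|u-u'|\le x$ and the second otherwise gives
$$E_0\bar{\mathcal L}^2\le1+x^{-20}+Cxe^{-z^2/2}/a,\qquad 0\le1-E_0\bar{\mathcal L}\le\Phi(z).\tag{19}$$

Suppose that $z<-4\sqrt L$. Then $\operatorname{Var}\bar{\mathcal L}=O(x^{-7}/a)$. By (17), (19) and the Cauchy–Schwarz inequality, every test of exact size $\alpha$ has average power $\alpha+O(x^{-3})$. This proves the power formula in this range.

*The range $|z|\le4\sqrt L$.* On $\mathcal E$ we have $\mathcal L^\circ=\bar{\mathcal L}$, unless (16) fails. That failure is negligible because $E_0(\mathcal L^\circ)^2\le e^{\theta^2}$. Thus (17)–(19) give
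$$\Pi_\theta(\psi_J)=E_0[\mathcal L^\circ;\,M^\circ>x]+O(x^{-8}).$$

By (17), replacing $\mathcal L$ with $\mathcal L^\circ$ changes the envelope by $O(x^{-17})$. Replacing $\alpha$ with $\alpha^\circ$ changes it by the same order, since a test of the larger size can be multiplied by the ratio of the two sizes. By (3),
$$\Pi^*_\theta-\Pi_\theta(\psi_J)=\min_cE_0\Lambda(\mathcal L^\circ-c,\,1\{M^\circ>x\})+O(x^{-8}).$$

Under both the true law and the product law of the blocks, the minimizing $c$ lies in $[0,Ce^{x^2/2}]$. For such $c$ the integrand is at most $Ce^{x^2/2}$. We may therefore treat the blocks as independent, at a further cost of $O(e^{-bx^3})$. Finally,
$$\mathcal L^\circ=\frac{\varphi(z)}{Npx}\sum_{i=1}^NS_i.$$
By Lemma 2, the minimum equals $\varphi(z)\min\mathcal R/(Npx)\sim\varphi(z)\Delta$. ∎

### 5.4 Proofs of Theorems 2 and 3

Under (B) there is a single block $I=\bigcup_{k\in\mathcal K_\delta}I_k$, with $\ell=T$ and $\alpha\sim p=a=o(1/x)$. The corresponding interval $I'$ for $\delta/2$ has length $T+O(1)$ and extends beyond $I$ by at least $1/2$ on each side.

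Use the notation of Section 5.1 with $x$ in place of $\theta$, and let $S'$ and $Y'$ be the versions of $S$ and $Y$ on $I'$. When $Z$ has mean $\theta\rho(\cdot-\tau)$, the law of $R$ is unchanged and $h=x(H-x)$ has density $x^{-1}\varphi(h/x-z)$.

By (15), the coupling (16) remains valid, with error $2x^{-20}$, between this process and the data under $E_{k,\theta}$ for any $\tau\in I_k$. Each test below is thus sandwiched, outside a negligible event, between its continuous versions with thresholds moved by $O(x^{-19})$. Such shifts are absorbed by the error in (8). The tests are even, so the sign of the change is irrelevant.

**Proof of Theorem 2.** Up to an additive constant, the continuous version of $x\tilde J$ is $\log(YS'/Y')$. Every $\tau\in I$ is interior for $I'$. Hence (8) gives
$$\log(YS'/Y')=h+B+D'+O^*\big((1+|h|)/x^2\big),$$
where $D'$ is the interior version of $D$. Its law does not depend on $\tau$.

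Put $\bar D=E[D'\mid\mathcal G]=O^*(1/x)$. For a fixed real $r$, define
$$\psi_r=1\{\log(YS'/Y')>\bar D-r/x\},\qquad Q=D'-\bar D+r/x=O^*(x^{-1/2}).$$
As a function of $h$, the difference $\psi_r-\psi_J$ is the signed indicator of the interval from $-B-Q$ to $-B$, except within $O^*(x^{-2})$ of its endpoints. The density of $h$ there is $\varphi(z)x^{-1}\{1+O^*(1/x)\}$, and $E[Q\mid\mathcal G]=r/x$. Therefore, uniformly in $k$,
$$E_{k,\theta}(\psi_r-\psi_J)=r\varphi(z)/x^2+O^*(x^{-5/2}).\tag{20}$$

To compare sizes, apply (5) to $F=\psi_r-\psi_J$. The restriction in Step 4 is valid because $F\ne0$ implies $Y\ge b/x^2$. We obtain
$$p^{-1}E_0(\psi_r-\psi_J)=E[e^{-D}(e^Q-1)\mid\mathcal G]+O^*(x^{-3/2}).$$
Here $D=D'$ except for a fraction $O^*(1/x)$ of the values of $\tau$. By (11), replacing $D$ with $D'$ costs $O^*(x^{-3/2})$. By (9), the right side is therefore
$$e^{-\bar D}\big\{e^{r/x}-E[e^{-(D'-\bar D)}\mid\mathcal G]\big\}+o(1/x)=\frac{r-c_0+o(1)}x.$$

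Thus $\psi_r$ eventually has size below $\alpha$ if $r<c_0$, and above $\alpha$ if $r>c_0$. For each $\varepsilon>0$, the test $\tilde\psi$ eventually lies between $\psi_{c_0-\varepsilon}$ and $\psi_{c_0+\varepsilon}$. Now (20) proves the first assertion. The second follows from Theorem 1, because a minimum cannot exceed a weighted average. ∎

**Proof of Theorem 3.** Fix $r$. By (8), the test $1\{J_{\max,\delta}>x+r/x\}$ has power at $\tau$ equal to
$$E[\Phi(z+(B-r)/x);\mathcal G]+o(1/x)=\Phi(z)+\frac{\varphi(z)}x\{E[B;\mathcal G]-r\}+o(1/x),\tag{21}$$
uniformly in $\tau$. Let $d/\omega$ be the distance from $\tau$ to the nearer end of $I$. Step 3 gives
$$E[B;\mathcal G]=\tfrac12-\tfrac12E(d+\zeta)_-^2+o(1).$$
The leading term increases from $1/4$ at $d=0$ to $1/2$ as $d\to\infty$. Taking $r=0$ proves the first formula. It also shows that $\Pi_\theta(\psi_J)=\Phi(z)+\varphi(z)/(2x)+o(1/x)$.

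By Theorem 1, $\Pi^*_\theta$ has the same expansion. Since it bounds the worst-case power of every test, this gives the upper bound in the second formula.

For the lower bound, fix $\varepsilon>0$. Reject if $J_{\max,\delta}>x+\varepsilon/x$, or if $|J_k|>x-1/x$ for some $k\in\mathcal K_\delta$ whose cell lies within $\eta$ of an end of $I$. By Lemma 1(a) and (4), this test has size at most
$$p\{e^{-\varepsilon}+2e\eta/T+o(1)\}.$$
This is eventually below $\alpha$ if the fixed number $\eta>0$ is small enough.

For $k$ in the two end zones, the power is at least $\Phi(z+1/x)=\Phi(z)+\varphi(z)/x+o(1/x)$. For all other $k$, (21) shows that it is at least $\Phi(z)+(1/2-\varepsilon)\varphi(z)/x+o(1/x)$. Letting $\varepsilon\downarrow0$ completes the proof. ∎
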